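\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remk}{Remark}

\begin{document}

\title{The Fixing Time of Uncoordinated Spectrum Access\\ with More Users than Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is considered in which $K$ identical users share $M$ channels, each of which can serve up to $\beta$ users. The users know the optimal number of users for every channel, but they have no identities and observe only the channel they are using. The time they need to settle on the optimal allocation is called the fixing time. A threshold setting is studied first, where $K=\beta M$ and a user learns whether it is alone and whether its channel is overloaded. It is shown that the smallest expected fixing time over all policies is $\Theta(\log\beta+\log M/\log\beta)$, for all $M,\beta\geq2$. A more crowded system can therefore settle sooner: as $\beta$ grows, the optimum falls from $\Theta(\log M)$ to $\Theta(\sqrt{\log M})$ before it rises again. The bound previously available in this model is linear in $M$ and exponential in $\beta$. A counting setting is studied next, where the optimal allocation is arbitrary and a user can count the users on its channel up to $\beta$. The optimum is shown to be $\Theta(\log K/\log\beta)$ for every allocation, provided that $K\geq M$ and $\log\beta\leq(\log K)^{1/3}$.
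\end{abstract}

\section{Introduction}

When a band carries more users than it has channels, some users must share. Bande and Veeravalli \cite{BV} modeled this by a multi-user multi-armed bandit in which the reward on a channel decreases with the number of its users and is negligible beyond $\beta$ users. Their algorithm first estimates the number of users $K$ and the mean rewards. Every user then computes the optimal number $f^*(m)$ of users on each of the $M$ channels. Since the users are identical and cannot exchange messages, they must still find out who goes where. The duration of this step is called the \emph{fixing time} in \cite{BV}.

The procedure Alloc of \cite{BV} extends the musical chairs algorithm of \cite{RSS}. A user draws channels uniformly at random until it finds a channel $m$ with at most $f^*(m)$ users, and stays there. The analysis in \cite[Lemma 3]{BV} bounds the expected time for one user to fix by $M\exp(\frac{K-1}{M-1})$, and the regret of a fixing phase by $K^2$ times this quantity. The factor $M$ is unavoidable for Alloc. Given the choices of the others, an unfixed user has at most one choice that completes the allocation, so Alloc ends within $t$ slots with probability at most $t/M$. The later work \cite{BMV} avoids the problem by assuming that identities $1,\ldots,K$ are broadcast to the users.

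The convergence of related dynamics has been studied for channel sharing \cite{TL}, spatial dispersion \cite{AR} and threshold load balancing \cite{AFHS}. Error exponents for anonymous symmetry breaking are studied in \cite{ZCY}. The parallel balls-into-bins algorithms of \cite{LW,LPY} are very fast. However, they allow loads above the average, and their bins are processors that accept some requests and reject others. A channel gives the same observation to all of its users.

In this work, we ask for the smallest fixing time that any policy can achieve, and for its dependence on $\beta$. We have not found this question in the literature.

We first take $K=\beta M$ and $f^*\equiv\beta$, and give each user two bits per slot: the collision indicator and the outcome of the test made by Alloc. We show (Theorem \ref{thm:thr}) that the optimal expected fixing time is
\[
\Theta\Big(\log\beta+\frac{\log M}{\log\beta}\Big).
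\]
This is not monotone in $\beta$. Its minimum is $\Theta(\sqrt{\log M})$, attained when $\log\beta$ is of order $\sqrt{\log M}$. The speed-up comes from the overload test, which lets a channel compute the majority of $2\beta-1$ bits, or deliver a bit to $\beta$ users, in one slot. With the collision indicator alone, $\Omega(\log K)$ slots are necessary. Assigning identities $1,\ldots,K$ first would take $\Omega(\beta)$ slots.

We then allow an arbitrary $f^*$ and let a user count the users on its channel up to $\beta$. This is the idealized form of the separability condition of \cite{BV}. We show (Theorem \ref{thm:cnt}) that every policy needs $\Omega(\log K/\log\beta)$ slots, and that this order is achieved for every $f^*$ when $\log\beta\leq(\log K)^{1/3}$.

The main tool for the lower bounds is an inequality for the second moment of the sensitivity of the loads to the presence of individual users. Bounding the growth of sensitivity step by step goes back to \cite{CDR}, and moments of sensitivity were studied in \cite{GSW}. Our algorithms use several known ideas: splitting by coin tosses \cite{Cap}, renaming by sorting networks \cite{AACGZ}, and random majority formulas \cite{Val}. They also use quotas set slightly below the demand, as in \cite{LPY}, and shrinking levels, as in funnel hashing \cite{FKK}.

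\section{System Model and Notation}

There are $M\geq2$ channels and $K\geq M$ users, and $\beta\geq2$ is an integer. The \emph{load} $f_t(m)$ is the number of users on channel $m$ in slot $t$. The target $f^*$ satisfies $0\leq f^*(m)\leq\beta$ and $\sum_mf^*(m)=K$. We start where the estimation phase ends, so the users know $K$, $M$, $\beta$ and $f^*$, and they share a clock.

Each user holds a private random seed, and the seeds are i.i.d. In every slot each user transmits on one channel. A \emph{policy} specifies this channel as a function of the user's seed and past observations, and is the same for all users. Memory and computation are unrestricted. The fixing time $T_f$ is the first slot $t\geq1$ such that $f_t=f^*$ and no user changes its channel afterwards. For rewards in $[0,1]$, the expected regret of the fixing phase is at most $K\,\mathbb{E}[T_f]$.

As in Alloc, observations are exact, and the channel release rule of \cite{BV} is not imposed while the users are fixing. Logarithms are in base $2$, and $[n]=\{1,\ldots,n\}$. All implied constants are absolute.

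\subsection{Threshold setting}

Here $K=\beta M$ and $f^*(m)=\beta$ for all $m$. A user on channel $m$ observes whether $f_t(m)>1$ and whether $f_t(m)>\beta$. In the second case we say that the channel is \emph{overloaded}.

\subsection{Counting setting}

Here $f^*$ is arbitrary, and a user on channel $m$ observes $\min\{f_t(m),\beta+1\}$. This determines both bits of the threshold setting.

\section{Threshold setting}

\subsection{Algorithm}

The algorithm has two phases. The bulk phase assigns final channels, or \emph{seats}, to almost all users in groups of $\beta$. In the funnel phase, some of the seated users help the remaining ones to rank themselves.

Channel $M$ is set aside for users that are idle. A \emph{round} offers $V$ virtual channels, and each user either transmits on one of them or is idle. A round is carried out in $\lceil V/(M-1)\rceil$ slots, by mapping $M-1$ virtual channels at a time to the other physical channels. We always have $V=O(M)$, so a round takes $O(1)$ slots.

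A \emph{$b$-bloc} is a set of exactly $b$ users that act together. In particular, a single user is a $1$-bloc. We use three basic procedures. The first two require that users can tell whether a load exceeds $b$, which in this section holds for $b\in\{1,\beta\}$.

Carve (Algorithm \ref{alg:carve}) is run by a \emph{pool} of users on its own virtual channel, and tries to extract a $b$-bloc from the pool.

Compact$(v)$ is run by $b$-blocs that hold distinct labels in $[v]$. By \cite{AKS}, there is a sorting network on $v$ wires with $O(\log v)$ layers of disjoint comparators. We let it sort in nonincreasing order, and spend one round on each layer. The blocs whose labels are the two wires of a comparator transmit on a virtual channel reserved for it. If the load exceeds $b$, they keep their labels. Otherwise the bloc that is present, if any, takes the label of the wire that receives the maximum.

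Label$(v,r)$ begins with $r$ rounds of musical chairs on $v$ virtual channels. A labeled user transmits on its label. An unlabeled user picks a virtual channel uniformly, and takes it as its label if it is alone there. The labeled users then run Compact$(v)$.

\begin{algorithm}[h]
\caption{Carve$(b,r)$}\label{alg:carve}
\begin{algorithmic}[1]
\State $S\gets\emptyset$ and $U\gets$ the pool
\For{$r$ iterations}
\State The members of $U$ toss fair coins, which split $U$ into $U_0$ and $U_1$
\State First round: $S\cup U_1$ transmits; if the load is at most $b$, then $U_1$ moves from $U$ to $S$
\State Second round: $U_0$ transmits, and so does $S$ if the load in the first round was at most $b$
\State The members of $U_0$ leave $U$ if the load in the second round is at most $b$
\EndFor
\State $U$ transmits
\State $S$ transmits, together with the member of $U$ that was alone in the previous round, if there is one
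\State If the load exceeds $b$, then $S$ declares itself a bloc
\end{algorithmic}
\end{algorithm}

Set
\[
h=\beta\lceil\log K\rceil,\qquad g=h^2,\qquad \epsilon=\beta^{-1/3}.
\]
Let $C_1$ be the constant of Lemma \ref{lem:funnel} below, and let $C=C_1+5$. Let $\beta_0$ be a sufficiently large constant, chosen after $C$.

In Algorithm \ref{alg:main}, $L$ is the number of channels on which nobody is seated yet, initially $M$. Each step is meant to seat a prescribed number of users. Hence the successive values of $L$ and $n$, the timetable, and the maps from labels to seats are all computed in advance. If a step fails, the users keep to the timetable, and a user that ends without a seat takes channel $1$.

\begin{algorithm}[h]
\caption{Fix}\label{alg:main}
\begin{algorithmic}[1]
\If{$\beta<\beta_0$}
\State All users run Label$(2K,2\lceil\log K\rceil)$ and are seated in the order of their labels
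\ElsIf{$M\leq h^C$}
\While{$L\geq2$}
\State Each unseated user joins one of $\lfloor(1-\epsilon)L\rfloor$ pools uniformly at random
\State Each pool runs Carve$(\beta,\lceil6\log K\rceil)$, and its bloc is seated on a free channel
\EndWhile
\State The remaining users are seated on the last channel
\Else
\While{$\beta L>M/h^{C_1}$}
\State Form $\lfloor(1-\epsilon)L/g\rfloor$ clusters of $g$ pools; each unseated user joins a uniformly random pool
\State Each pool runs Carve$(\beta,\lceil5\log\beta\rceil)$; a bloc is labeled by the index of its pool in the cluster
\State Each cluster runs Compact$(g)$; its first $\lceil(1-\epsilon)g\rceil$ blocs are seated, and the others dissolve
\EndWhile
\State The unseated users run Funnel and fill the remaining seats in the order of their ranks
\EndIf
\State Every user transmits on its seat; a user on $m$ is \emph{alarmed} if the load exceeds $f^*(m)$
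\State For $M$ slots, the alarmed users visit channels $1,\ldots,M$ in order, and the others stay
\State A user that was alarmed or observed an increase in the load restarts; the others stay forever
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Funnel, for $n$ unseated users}\label{alg:funnel}
\begin{algorithmic}[1]
\State Recruit at least $M/16$ consecutively numbered \emph{helpers} among the seated users
\While{$n\geq h^5$}
\State Open a new level of $B=\lfloor n/(h^4+4h^3)\rfloor$ bins, each with $h^5$ virtual channels called \emph{ports}
\State Each user not yet admitted transmits on a uniformly random port, and \emph{holds} it if it is alone
\State In each bin, the helpers tell the holders of the first $h^4$ held ports that they are admitted
\State $n\gets n-Bh^4$
\EndWhile
\State In all bins of all levels at once, the admitted users run Compact$(h^5)$ with their ports as labels
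\State The remaining users run Label$(h^6,\lceil9\log K/\log h\rceil)$
\State Each bin receives an interval of $h^4$ ranks, and the remaining users receive the last ranks
\end{algorithmic}
\end{algorithm}

Lines 1 and 5 of Funnel are specified in the proof of Lemma \ref{lem:funnel}. Within a level, a user learns only whether it is admitted. The slower task of ranking the admitted users is postponed and done for all levels in parallel.

\subsection{Analysis}

Each step is analyzed given that the earlier steps succeeded. We use the following standard comparison. Suppose that $n\leq K$ users choose independently among several options, according to a common distribution. In the \emph{Poisson model}, the numbers choosing the options are independent Poisson variables with the same means. Conditioning on their sum being $n$ recovers the true model, and this event has probability at least $1/(e\sqrt n)$. Hence a failure probability is at most $e\sqrt K$ times its value in the Poisson model.

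\subsubsection{Basic procedures}

\begin{lem}\label{lem:carve}
A set declared a bloc by Carve$(b,r)$ has exactly $b$ members. If the pool has $n$ members with $b<n\leq2b+1$, then a bloc is declared with probability at least $1-n^22^{-r}$.
\end{lem}

\begin{IEEEproof}
The set $S$ grows only after a successful test, so $|S|\leq b$ throughout. At most one other user transmits with $S$ in the last round. This proves the first claim.

Let $b<n\leq2b+1$. We show that every iteration preserves $|S|+|U|>b$ and replaces $U$ by $U_0$ or $U_1$. If $|S|+|U_1|\leq b$, the load in the second round is $|S|+|U|>b$. Then $U$ becomes $U_0$, and the sum is unchanged. If $|S|+|U_1|>b$, then $|U_0|\leq n-b-1\leq b$. So $U_0$ leaves, $U$ becomes $U_1$, and the inequality still holds.

All members of the final set $U$ have therefore tossed the same $r$ coins. Except with probability $n^22^{-r}$, this forces $|U|\leq1$. Then $|U|=1$ and $|S|=b$, and a bloc is declared.
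\end{IEEEproof}

\begin{lem}\label{lem:label}
If $n$ blocs run Compact$(v)$, they end with the labels $1,\ldots,n$. If $n\leq v$ users run Label$(v,r)$, they end with the labels $1,\ldots,n$ except with probability $n(n/v)^r$.
\end{lem}

\begin{IEEEproof}
Give a wire the value $1$ if a bloc holds its label, and $0$ otherwise. Each round of Compact applies one layer of the network to these values and keeps the labels distinct, so the ones end on the first $n$ wires. In each round of musical chairs, an unlabeled user fails with conditional probability at most $n/v$. A union bound completes the proof.
\end{IEEEproof}

\subsubsection{Bulk phase}

We first note that, for a constant $C'$,
\begin{equation}\label{eq:small}
M\leq h^C\quad\Longrightarrow\quad K\leq\beta^{C'}.
\end{equation}
Indeed, $K\leq\beta M\leq\beta^{C+1}\lceil\log K\rceil^C$, and $\lceil\log K\rceil^C=O(\sqrt K)$. Also, if $X$ is binomial or Poisson with mean in $[(1+\epsilon)\beta,3\beta/2]$ and $\beta\geq\beta_0$, the Chernoff bounds give
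\begin{equation}\label{eq:pool}
\Pr(X\leq\beta\text{ or }X>2\beta)\leq2\exp(-\beta^{1/3}/3).
\end{equation}

\begin{lem}\label{lem:bulk}
Let $\beta\geq\beta_0$. Each of the following holds with probability at least $1-K^{-2}$.
\begin{enumerate}
\item If $M\leq h^C$, the second branch of Algorithm \ref{alg:main} seats $\beta$ users on every channel in $O(\log\beta)$ rounds.
\item If $M>h^C$, the loop of the third branch takes $O(\log^2h/\log\beta)$ rounds, and every step of it seats the prescribed number of blocs.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(1) If $L=2$, there is one pool, of size $2\beta$. If $L\geq3$, the number of pools lies between $2L/3$ and $(1-\epsilon)L$, so \eqref{eq:pool} applies to the pool sizes. By \eqref{eq:small}, its right side is at most $K^{-4}$ when $\beta_0$ is large. By Lemma \ref{lem:carve}, a pool with size in $(\beta,2\beta]$ fails with probability at most $(2\beta)^2K^{-6}\leq K^{-4}$. There are $M-1$ pools in all, so all of them succeed with probability at least $1-K^{-2}$.

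A step replaces $L$ by $\lceil\epsilon L\rceil$, which is either $1$ or at most $2\epsilon L$. By \eqref{eq:small} there are $O(1)$ steps, each with $O(\log K)=O(\log\beta)$ rounds.

(2) Inside the loop we have $L>M/(\beta h^{C_1})\geq h^4$, so $g\leq\epsilon L$. The number of pools therefore lies between $(1-2\epsilon)L$ and $(1-\epsilon)L$, and \eqref{eq:pool} applies. In the Poisson model the pools fail independently, each with probability at most
\[
2\exp(-\beta^{1/3}/3)+4\beta^{-3}\leq\epsilon/2.
\]
A cluster has more than $\epsilon g$ failures with probability at most $\exp(-\epsilon g/6)\leq K^{-10}$. Otherwise it has at least $\lceil(1-\epsilon)g\rceil$ blocs, and by Lemma \ref{lem:label} it seats exactly that many. There are at most $M$ clusters over all steps, so the total failure probability is at most $e\sqrt K\,MK^{-10}\leq K^{-2}$.

A step fills at least $(1-\epsilon)(1-2\epsilon)L$ channels, and so multiplies $L$ by at most $3\epsilon\leq\beta^{-1/4}$. Hence there are $O(\log h/\log\beta)$ steps, each with $O(\log h)$ rounds.
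\end{IEEEproof}

\subsubsection{Funnel phase}

\begin{lem}\label{lem:funnel}
There is a constant $C_1\geq6$ such that the following holds for all sufficiently large $\beta$. Suppose that $K\geq M\geq h^{C_1}$, and that a known number $n\leq M/h^{C_1}$ of users are unseated. Then Funnel can be implemented with the two bits of the threshold setting in $O(\log h+\log K/\log\beta)$ rounds. With probability at least $1-K^{-2}$, it gives the unseated users the ranks $1,\ldots,n$.
\end{lem}

\begin{IEEEproof}
\emph{Helpers.} Let $v=g\lfloor M/(2g)\rfloor$, so that $M/4\leq v\leq K-n$. Each seated user draws a number uniformly from $[K-n]$. If the number is at most $v$, the user transmits on that virtual channel, and takes it as its label if it is alone. In the Poisson model the labels are taken independently, each with probability $1/e$.

Divide the labels into clusters of size $g$. A cluster has fewer than $g/4$ labeled users with probability at most $\exp(-g/60)\leq K^{-10}$. Each cluster runs Compact$(g)$ and keeps its first $\lceil g/4\rceil$ users. This gives a known number of helpers, at least $M/16$, with consecutive numbers. They can now be assigned fixed roles.

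\emph{Supply of users.} Consider a level, and let $n\geq h^5$ denote the current number of users. The mean number of users per bin, $\lambda=n/B$, satisfies $h^4+4h^3\leq\lambda\leq2h^4$. In the Poisson model the ports are held independently. The mean number of held ports in a bin is at most $2h^4$, and it equals
\[
\lambda e^{-\lambda/h^5}\geq(h^4+4h^3)(1-2/h)\geq h^4+h^3.
\]
So fewer than $h^4$ ports are held with probability at most $\exp(-h^2/4)\leq K^{-10}$. If this happens in no bin, exactly $Bh^4$ users are admitted. The number left is
\[
n-Bh^4\leq\frac{4n}{h+4}+h^4\leq\frac{5n}h\leq\frac n{\sqrt h}.
\]
Hence there are $O(\log K/\log h)$ levels.

\emph{Admission.} Fix a bin, and let $x_i=1$ if port $i$ is held and $x_i=0$ otherwise. The holder of port $i$ must learn whether
\begin{equation}\label{eq:prefix}
x_1+\cdots+x_i\geq h^4+1.
\end{equation}
Each of the following operations takes one round on one virtual channel.
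\begin{itemize}
\item \emph{Copy.} A set of $\beta$ helpers transmits, and a sender joins them if its bit is $1$. The channel is overloaded exactly when the bit is $1$, so all $\beta$ helpers learn the bit. For $x_i$, the first sender is the holder of port $i$, if there is one.
\item \emph{Majority.} One helper transmits, and each of $2\beta-1$ other helpers joins it if its own bit is $1$. The channel is overloaded exactly when at least $\beta$ of these bits are $1$, so the first helper learns their majority.
\end{itemize}

Apply Lemma \ref{lem:maj} of the appendix to $h^5$ variables, with those beyond $i$ set to zero. It shows that \eqref{eq:prefix} is decided by a tree of majority gates with $2\beta-1$ inputs each, of depth $O(\log h/\log\beta)$. Such a tree has $h^{O(1)}$ nodes, so the $h^5$ trees of the bin together have $h^{O(1)}$ leaves.

In $O(\log h/\log\beta)$ rounds of copying, the value of each leaf is delivered to a separate helper. The trees are then evaluated in parallel, layer by layer, with one helper per gate. Finally, the holder of port $i$ transmits on its port, and the helper at the root of the $i$th tree joins it if \eqref{eq:prefix} holds. The holder reads the answer from the collision indicator.

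A bin thus needs at most $h^{C_2}$ helpers and virtual channels, for a constant $C_2$. We take $C_1=\max\{6,C_2+1\}$, so that $Bh^{C_2}\leq M/h\leq M/16$. The same helpers serve all levels. Each level takes $O(\log h/\log\beta)$ rounds, so all levels together take $O(\log K/\log\beta)$ rounds.

\emph{Ranks.} A level with $n$ users has at most $nh$ ports, and $n$ decreases geometrically, so all levels together have at most $M$ ports. Line 8 therefore takes $O(\log h)$ rounds. Line 9 takes $O(\log h+\log K/\log h)$ rounds, and by Lemma \ref{lem:label} it fails with probability at most $K^{-8}$. There are at most $2M$ clusters and bins, so the total failure probability is at most $2Me\sqrt K\,K^{-10}+K^{-8}\leq K^{-2}$.
\end{IEEEproof}

\subsubsection{Lower bounds}

We prove the first lower bound for the stronger observation $\min\{f_t(m),\beta+1\}$ and for any $f^*$, so that it applies to both settings. The idea is to run the policy with $K-1$ users. Some channel is then short of its target. If the policy succeeds with $K$ users, adding a typical further user must change the load of this particular channel. We show that such sensitivity takes time to build up.

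Fix the seeds of $N$ potential users. For $x\in\{0,1\}^N$, run the policy with the users $k$ for which $x_k=1$, defining it arbitrarily on observation sequences that cannot occur with $K$ users. The \emph{state} $\sigma_k^t(x)$ is ``absent'' if $x_k=0$, and is otherwise the list of observations of user $k$ in slots $1,\ldots,t$. Let $A_m^t(x)$ be the set of users on channel $m$ in slot $t$, and let $F_m^t(x)=\min\{|A_m^t(x)|,\beta+1\}$.

Write $x^i$ for $x$ with coordinate $i$ flipped. The \emph{sensitivity} of a function $\psi$ at $x$ is $s(\psi,x)=|\{i:\psi(x^i)\neq\psi(x)\}|$. With $x$ uniform, define
\[
Q_t=\sum_{k=1}^N\mathbb{E}\big[s(\sigma_k^t,x)^2\big],\qquad
P_t=\sum_{m=1}^M\mathbb{E}\big[s(F_m^t,x)^2\big].
\]
Note that $Q_0=N$.

\begin{lem}\label{lem:P}
For $t\geq1$, we have $P_t\leq(6\beta+30)\,Q_{t-1}$.
\end{lem}

\begin{IEEEproof}
Write $\sigma_k=\sigma_k^{t-1}$, $s_k(x)=s(\sigma_k,x)$, $A_m=A_m^t$, $F_m=F_m^t$ and $Q=Q_{t-1}$. The state $\sigma_k$ determines whether and where user $k$ transmits in slot $t$. So a flip can move $k$ into or out of $A_m$ only if it changes $\sigma_k$.

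For a set $S$ of users, let $Z(S)$ consist of its $\min\{|S|,\beta+1\}$ members of smallest index, and put
\[
H_m(x)=\max_{S\subseteq A_m(x)}\sum_{k\in Z(S)}s_k(x).
\]
For each $S\subseteq A_m(x)$, at most $H_m(x)$ flips remove a member of $Z(S)$ from channel $m$. Since the sets $A_m(x)$ are disjoint, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
\sum_m\mathbb{E}[H_m(x)^2]\leq(\beta+1)Q.
\end{equation}

Let $d_m(x)$ and $u_m(x)$ be the numbers of flips that decrease and increase $F_m$, respectively. A flip that decreases $F_m$ removes a member of $Z(A_m(x))$. Hence $d_m\leq H_m$.

Next, $2^N\sum_m\mathbb{E}[u_m^2]$ is the number of tuples $(m,x,i,j)$ such that both $F_m(x^i)$ and $F_m(x^j)$ exceed $F_m(x)$. Let $y=(x^i)^j$, and consider the square with corners $x,x^i,x^j,y$. Call user $k$ \emph{mixed} for $(x,i,j)$ if, at some corner $z$, both $\sigma_k(z^i)$ and $\sigma_k(z^j)$ differ from $\sigma_k(z)$. The number of tuples $(k,x,i,j)$ with $k$ mixed is at most
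\[
4\sum_k\sum_zs_k(z)^2=4\cdot2^NQ.
\]
A user occupies at most three channels at the corners $x^i,x^j,y$. So at most $12\cdot2^NQ$ tuples $(m,x,i,j)$ have a mixed user in $A_m(x^i)\cup A_m(x^j)\cup A_m(y)$. These include all the tuples to be counted that have $i=j$, because a user in $A_m(x^i)\setminus A_m(x)$ is then mixed.

Consider one of the remaining tuples. Every edge of the square in direction $i$ shares a corner with every edge in direction $j$. Hence the state of a user that is not mixed changes in at most one of the two directions. Put
\[
A=A_m(y),\qquad R_i=A\setminus A_m(y^i),\qquad R_j=A\setminus A_m(y^j),
\]
and note that $y^i=x^j$ and $y^j=x^i$. We claim that
\begin{equation}\label{eq:R}
R_i\setminus R_j\neq\emptyset,\qquad R_j\setminus R_i\neq\emptyset,\qquad|A\setminus(R_i\cup R_j)|\leq\beta.
\end{equation}
There is a user in $A_m(x^i)\setminus A_m(x)$. Its state changes in direction $i$, and so not in direction $j$. It is therefore on channel $m$ at $x^i$ and $y$ but not at $x^j$, and it belongs to $R_i\setminus R_j$. The second claim is symmetric. A user in $A\setminus(R_i\cup R_j)$ is on channel $m$ at both $x^i$ and $x^j$. Its state at $x$ equals its state at one of these corners, so it belongs to $A_m(x)$. Finally, $|A_m(x)|\leq\beta$ because $F_m(x)<F_m(x^i)$. This proves \eqref{eq:R}.

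Now fix $m$ and $y$, and count the pairs $(i,j)$ that satisfy \eqref{eq:R}. The set $Z(A)$ has $\beta+1$ members or equals $A$, so it meets $R_i\cup R_j$. There are at most $H_m(y)$ indices $i$ for which it meets $R_i$. Given such an $i$, the set $Z(A\setminus R_i)$ has $\beta+1$ members or equals $A\setminus R_i$, so it meets $R_j$. This leaves at most $H_m(y)$ choices of $j$. With the symmetric case, there are at most $2H_m(y)^2$ pairs.

Since $(y,i,j)$ determines $x$, \eqref{eq:H} gives $\sum_m\mathbb{E}[u_m^2]\leq12Q+2(\beta+1)Q$. Therefore
\[
P_t\leq2\sum_m\mathbb{E}[d_m^2+u_m^2]\leq(6\beta+30)Q.
\]
\end{IEEEproof}

\begin{lem}\label{lem:Q}
For $t\geq1$, we have $Q_t\leq2Q_{t-1}+2\beta P_t$.
\end{lem}

\begin{IEEEproof}
Let $\nu_k(x)$ be the number of flips that change $\sigma_k^t$ but not $\sigma_k^{t-1}$, so that $s(\sigma_k^t,x)=s(\sigma_k^{t-1},x)+\nu_k(x)$. For such a flip $i$, user $k$ belongs to $A_m^t(x)\cap A_m^t(x^i)$ for some $m$ with $F_m^t(x^i)\neq F_m^t(x)$. One of these two sets has at most $\beta$ members, and hence so does their intersection. It follows that
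\[
\nu_k(x)\leq s(F_m^t,x)\ \text{ for }k\in A_m^t(x),\qquad
\sum_{k\in A_m^t(x)}\nu_k(x)\leq\beta\,s(F_m^t,x).
\]
Absent users have $\nu_k(x)=0$. Thus $\sum_k\nu_k(x)^2\leq\beta\sum_ms(F_m^t,x)^2$, and the lemma follows.
\end{IEEEproof}

\begin{lem}\label{lem:lb1}
In either setting, every policy satisfies
\[
\Pr(f_t=f^*)\leq2(7\beta)^t(K-1)^{-1/4}\qquad\text{for all }t\geq1.
\]
Consequently, $\mathbb{E}[T_f]=\Omega(\log K/\log\beta)$.
\end{lem}

\begin{IEEEproof}
For $\beta\geq2$, Lemmas \ref{lem:P} and \ref{lem:Q} give $Q_t\leq(12\beta^2+60\beta+2)Q_{t-1}\leq(7\beta)^2Q_{t-1}$. Hence $P_t\leq(7\beta)^{2t}N$ for every choice of the seeds.

Let $p=\Pr(f_t=f^*)$ and $r=K-1$, and draw $N=2r$ seeds independently. Fix $x$ with $r$ ones. Let $J$ be the number of indices $i$ with $x_i=0$ for which the run $x^i$ has load vector $f^*$ in slot $t$. Each of these $r$ runs involves $K$ i.i.d.\ seeds, so $\mathbb{E}[J]=rp$.

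In the run $x$, some channel $m$ has fewer than $f^*(m)\leq\beta$ users in slot $t$. For this channel, $s(F_m^t,x)\geq J$. A uniform $x$ has $r$ ones with probability $\binom{2r}r4^{-r}\geq1/(2\sqrt r)$. Averaging over the seeds and using Jensen's inequality, we obtain
\[
\frac{(rp)^2}{2\sqrt r}\leq\mathbb{E}[P_t]\leq2r(7\beta)^{2t},
\]
which is the stated bound.

The event $T_f\leq t$ implies $f_t=f^*$. It thus has probability at most $1/2$ whenever $(7\beta)^t\leq(K-1)^{1/4}/4$. Together with $T_f\geq1$, this gives the bound on $\mathbb{E}[T_f]$.
\end{IEEEproof}

\begin{lem}\label{lem:lb2}
In the threshold setting, every policy satisfies $\Pr(f_t=f^*)\leq(3^{t-1}\beta^{-1/4})^M$. Consequently, $\mathbb{E}[T_f]=\Omega(\log\beta)$.
\end{lem}

\begin{IEEEproof}
A \emph{transcript} records, for each channel and each slot before $t$, whether the load is at most $1$, between $2$ and $\beta$, or above $\beta$. There are $3^{M(t-1)}$ transcripts. Fix one, and let every user read its observations from it. The channels chosen in slot $t$ are then i.i.d., with some law $\pi$. They produce $f^*$ with probability
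\[
\frac{K!}{(\beta!)^M}\prod_m\pi(m)^\beta\leq\frac{K!}{(\beta!)^MM^K}\leq\frac{e\sqrt{\beta M}}{(6\beta)^{M/2}}\leq\beta^{-(M-1)/2}\leq\beta^{-M/4}.
\]
Here we used the AM--GM inequality and $\sqrt{6n}\,(n/e)^n\leq n!\leq e\sqrt n\,(n/e)^n$. The actual choices are those obtained from the actual transcript, so a union bound proves the first claim. The second follows as in Lemma \ref{lem:lb1}.
\end{IEEEproof}

\subsubsection{Main Result}

\begin{thm}\label{thm:thr}
In the threshold setting, for all $M\geq2$ and $\beta\geq2$,
\[
\inf_{\text{policies}}\mathbb{E}[T_f]=\Theta\Big(\log\beta+\frac{\log M}{\log\beta}\Big),
\]
and Algorithm \ref{alg:main} achieves this order.
\end{thm}

\begin{IEEEproof}
Since $\log K=\log\beta+\log M$, the lower bound follows from Lemmas \ref{lem:lb1} and \ref{lem:lb2}.

Let $t_0$ be the number of slots that Algorithm \ref{alg:main} takes to assign the seats. In the first branch, $\beta$ is bounded and $t_0=O(\log K)$. In the second, $t_0=O(\log\beta)$. In the third,
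\[
t_0=O\Big(\frac{\log^2h+\log K}{\log\beta}\Big)=O\Big(\log\beta+\frac{\log K}{\log\beta}\Big),
\]
because $\log^2h\leq2\log^2\beta+O(\log K)$. By Lemmas \ref{lem:label}, \ref{lem:bulk} and \ref{lem:funnel}, in every branch the seats realize $f^*$ with probability at least $1-1/K$.

If they do, nobody is alarmed and nobody moves again. If they do not, some channel is overloaded, so more than $\beta$ users are alarmed. Their tour overloads every channel in turn, and all users restart together. Hence
\[
\mathbb{E}[T_f]\leq t_0+1+\frac{t_0+M+1}{K-1}=O(t_0).
\]
\end{IEEEproof}

\begin{remk}
The regret of the fixing phase is $O(K\log\beta+K\log M/\log\beta)$, compared with $K^2M\exp(\frac{K-1}{M-1})$ in \cite{BV}. Once the users have fixed, a common cyclic shift of the channels at regular intervals preserves the allocation and meets the release rule of \cite{BV}.
\end{remk}

\begin{remk}
The overload bit is needed for the speed-up. Suppose that the users observe only the collision indicator. The proofs of Lemmas \ref{lem:P} and \ref{lem:Q}, with $1$ in place of $\beta$, give $Q_t\leq74^tN$. The proof of Lemma \ref{lem:P} does not use what the users observe, so $P_t\leq(6\beta+30)74^{t-1}N$. The argument of Lemma \ref{lem:lb1} now gives $\mathbb{E}[T_f]=\Omega(\log K)$ when $\beta\leq K^{1/4}$. Lemma \ref{lem:lb2} gives the same bound when $\beta>K^{1/4}$.
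\end{remk}

\begin{remk}
Fixing can be exponentially faster than assigning the identities assumed in \cite{BMV}. By the transcript argument, the users obtain distinct identities in $[K]$ within $t$ slots with probability at most $3^{Mt}K!/K^K\leq e\sqrt K(3^te^{-\beta})^M$. That task therefore takes $\Omega(\beta)$ slots.
\end{remk}

\section{Counting setting}

\subsection{Algorithm}

Users can now compare a load with any $b\leq\beta$, so Carve and Compact are available for blocs of every size. We use Algorithm \ref{alg:main} without its second branch, and change only the loop of its third branch.

For $b\in[\beta]$, let $L_b$ be the number of channels with $f^*(m)=b$ on which nobody is seated yet. The number of unseated users is $n=\sum_bbL_b$. Let $c_0>0$ be a constant such that, for every $b\geq1$, a Poisson variable of mean $3b/2$ lies in $(b,2b+1]$ with probability at least $2c_0$. Such a constant exists because this probability is positive for each $b$ and tends to $1$.

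\begin{algorithm}[h]
\caption{Bulk phase for an arbitrary target}\label{alg:gen}
\begin{algorithmic}[1]
\While{$n>M/h^{C_1}$}
\State For each $b\in[\beta]$, form $\lfloor L_b/(2g)\rfloor$ clusters of $g$ pools of type $b$
\State An unseated user joins at most one pool, choosing each pool of type $b$ with probability $3b/(2n)$
\State Each pool of type $b$ runs Carve$(b,\lceil5\log\beta\rceil)$, and each cluster runs Compact$(g)$
\State The first $\lceil c_0g/2\rceil$ blocs of a cluster of type $b$ are seated on free channels with $f^*(m)=b$
\State The other blocs dissolve
\EndWhile
\end{algorithmic}
\end{algorithm}

The probabilities in line 3 add up to at most $3/4$, and there are at most $M$ pools in each step.

\subsection{Analysis}

\begin{lem}\label{lem:gen}
Let $\beta\geq\beta_0$ and $M>h^C$. Then Algorithm \ref{alg:gen} takes $O(\log^2h)$ rounds. With probability at least $1-K^{-2}$, every step seats the prescribed number of blocs.
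\end{lem}

\begin{IEEEproof}
In the Poisson model the pools are independent, and a pool of type $b$ has mean size $3b/2$. By Lemma \ref{lem:carve}, it yields a bloc with probability at least $2c_0(1-(2\beta+1)^2\beta^{-5})\geq c_0$. A cluster has fewer than $c_0g/2$ blocs with probability at most $\exp(-c_0g/8)\leq K^{-10}$. There are at most $M$ clusters over all steps, which gives the probability bound as in Lemma \ref{lem:bulk}.

If $L_b\geq2g$, there are at least $L_b/(4g)$ clusters of type $b$, and the step multiplies $L_b$ by at most $1-c_0/8$. After $j$ steps we therefore have
\[
n\leq K(1-c_0/8)^j+2g\beta^2.
\]
The second term is at most $2h^4\leq M/(2h^{C_1})$. Since $K\leq\beta M$, the first term is also at most $M/(2h^{C_1})$ for some $j=O(\log h)$. Each step takes $O(\log h)$ rounds.
\end{IEEEproof}

\begin{thm}\label{thm:cnt}
In the counting setting, every policy has $\mathbb{E}[T_f]=\Omega(\log K/\log\beta)$. If $\log\beta\leq(\log K)^{1/3}$, then for every target $f^*$,
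\[
\inf_{\text{policies}}\mathbb{E}[T_f]=\Theta\Big(\frac{\log K}{\log\beta}\Big).
\]
\end{thm}

\begin{IEEEproof}
The lower bound is Lemma \ref{lem:lb1}. If $\beta<\beta_0$, the first branch ranks all users in $O(\log K)$ slots, and ranks realize any target.

Let $\beta\geq\beta_0$. If $M\leq h^C$, then \eqref{eq:small} gives $\log^3\beta\leq\log K\leq C'\log\beta$, which is impossible for large $\beta_0$. So $M>h^C$, and Lemmas \ref{lem:gen} and \ref{lem:funnel} apply. The seats are assigned in
\[
t_0=O\Big(\log^2h+\frac{\log K}{\log\beta}\Big)=O\Big(\frac{\log K}{\log\beta}\Big)
\]
slots, because $\log^2h=O((\log K)^{2/3})$ and $(\log K)^{2/3}\leq\log K/\log\beta$.

In both cases the seats realize $f^*$ with probability at least $1-1/K$. If they do not, some channel exceeds its target, and its users are alarmed. Every other user is on a channel with load at most $\beta$, and observes an increase when the tour passes. All users therefore restart together, and $\mathbb{E}[T_f]=O(t_0)$ as in Theorem \ref{thm:thr}.
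\end{IEEEproof}

\section{Conclusions}

We determined the order of the optimal fixing time when $\beta$ users must share each of $M$ channels and can detect only collisions and overloads. Over a wide range of $\beta$, sharing shortens the fixing time. For users that can count up to $\beta$, we determined the order for every target allocation when $\log\beta\leq(\log K)^{1/3}$.

The constants in our algorithms are large, mainly because of the sorting network and the choice of $\beta_0$, so the results concern orders of growth. It remains open to find a practical policy with the same behavior, to settle the counting setting for all $\beta$, and to treat loads that are observed through noisy rewards.

\section{Appendix}

The following fact is known; see \cite{DKP} for a discussion of majority circuits with gates of large fan-in. We include a proof by the method of \cite{Val}.

\begin{lem}\label{lem:maj}
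Let $q\geq81$ be odd, let $n\geq q$, and let $\theta\in[n]$. The indicator of $x_1+\cdots+x_n\geq\theta$ on $\{0,1\}^n$ is computed by a complete $q$-ary tree of majority gates of depth $O(\log n/\log q)$, whose leaves are variables or constants.
\end{lem}

\begin{IEEEproof}
Form a list of the $n$ variables, $n+1-\theta$ ones and $\theta$ zeros. The required value is the majority of these $2n+1$ entries. Assign to each leaf an independent uniformly random entry, and fix an input $x$. A leaf has the required value with probability at least $\frac12+\frac1{4n+2}$, and the children of any gate are independent.

Write $q=2r+1$. If each child is correct with probability $\frac12+\delta$, the gate is correct with probability $\varphi(\delta)$, where $\varphi$ is increasing and $\varphi(0)=\frac12$. For $0\leq\delta\leq1/(2\sqrt q)$,
\[
\varphi'(\delta)=q\binom{2r}r4^{-r}(1-4\delta^2)^r\geq\frac q{2\sqrt r}(1-4r\delta^2)\geq\frac{\sqrt q}3.
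\]
So one layer turns an advantage $\delta$ into at least $\min\{\delta\sqrt q/3,\frac16\}\geq\min\{q^{1/4}\delta,\frac16\}$. After $O(\log n/\log q)$ layers, the error probability is at most $1/3$.

An error probability $\eta\leq1/2$ becomes at most $(4\eta(1-\eta))^{q/2}$ in the next layer. One more layer therefore brings it below $1/16$, and each further layer replaces $\eta$ by at most $\eta^{q/4}$. After another $O(\log n/\log q)$ layers it is below $2^{-n}$. By a union bound over the inputs, some assignment of the leaves is correct for all $x$.
\end{IEEEproof}

\end{document}
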